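\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\smax}{s^{\max}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\title{The Exact Cost of Renegotiation\\ in Repeated Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Sender and a Receiver play a cheap talk game repeatedly, with compact state and action spaces, continuous payoffs, i.i.d.\ states and observable stage strategies. Kivinen and Kuzmics showed that weak renegotiation-proofness keeps the Receiver some distance below his first best, provided that he has unique and distinct optimal actions and that interests conflict. I replace these hypotheses by a necessary and sufficient condition, and I determine the distance. If the message space is rich (for instance, infinite), there are two cases. In the first, the Receiver's supremum payoff is the value of a convex program over delegation menus, and patient players can approach it efficiently. In the second, repetition adds nothing to the one-shot equilibrium payoffs. This case includes games with no efficient weakly renegotiation-proof equilibrium at any discount factor. The theorem of Kivinen and Kuzmics also extends to serially dependent states, if past states become public and conditional priors are bounded below by a fixed positive multiple of a full support prior.
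\end{abstract}

\section{Introduction}

A decision-maker who depends on one expert year after year can try to keep her honest by threatening to stop listening. The threat hurts both of them, so they will want to drop it when the time comes to carry it out. A punishment that survives such second thoughts must hurt the expert and still let the decision-maker use most of what she knows. How much the decision-maker can obtain depends on how good the best such punishment is.

Kivinen and Kuzmics (2025), henceforth KK, study this problem using the weakly renegotiation-proof (WRP) equilibria of Farrell and Maskin (1989). They assume that the Receiver has a unique optimal action in each state, that different states have different optimal actions, and that the Sender would sometimes lie to a credulous Receiver. Their main theorem says that there is then an $\eta>0$ such that, at every discount factor, every WRP equilibrium leaves the Receiver at least $\eta$ below his first best. The number $\eta$ comes from a compactness argument. KK compute the loss in three parametric models. They leave open whether an efficient WRP equilibrium always exists, and they expect, but do not prove, that their results survive when states are dependent over time.

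The main result of this paper, Theorem~\ref{thm:main}, makes their bound exact. It concerns their model: compact spaces, continuous payoffs, i.i.d.\ states and observable stage strategies. It is phrased in terms of \emph{menus} of lotteries over actions. A player's value for a menu is what that player would get by choosing from it after seeing the state.

First, I give a necessary and sufficient condition for the conclusion of KK's theorem, with none of their three assumptions. The Receiver is bounded away from his first best if and only if every menu worth the first best to him is worth more to the Sender than any first-best outcome of the Receiver.

Second, I find the largest valid $\eta$. Let $\hat V$ be the Receiver's highest payoff among feasible profiles $(v_S,v_R)$ for which some menu is worth at most $v_S$ to the Sender and at least $v_R$ to the Receiver. This convex program ignores the need to punish the Receiver. Suppose that the language is rich, as it is whenever there are infinitely many states. Then $\hat V$ is nevertheless exactly his supremum WRP payoff, and efficient equilibria approach it, unless the game is \emph{rigid}. Rigidity means that, in suitable units, the Sender values every menu at least as much as the Receiver does, while the Receiver values every information structure at least as much as the Sender does. A game is never rigid if the players disagree about what to do under the prior.

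Third, in a rigid game the WRP payoffs are just the one-shot equilibrium payoffs, however patient the players are. This answers KK's existence question in the negative. There is a game with three states and three actions that satisfies all of their assumptions and has no efficient WRP equilibrium.

I apply the theorem to state-independent Sender preferences and to quadratic preferences. With quadratic preferences and a constant bias $b$, in any dimension and under any compactly supported prior, the Receiver loses at most $|b|^2/4$. If the prior has a density, his loss is asymptotic to $|b|^2/4$ as $b\to0$. He must then meet a slightly biased Sender almost exactly halfway.

Theorem~\ref{thm:dep} drops independence. KK's bound holds for any process whose past is public and whose conditional priors are bounded below by a fixed positive multiple of a full support prior. When the prior is driven by a public, finite, irreducible Markov chain, the exact criterion carries over to the patient limit. So does the exact value, again under richness and non-rigidity.

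Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the main result. Section~\ref{sec:app} contains the applications. Section~\ref{sec:disc} discusses dependent states, languages that are not rich, and monitoring, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} has the proofs for independent states and Appendix~\ref{app:dep} those for dependent states.

\subsection{Related literature}

The stage game goes back to Crawford and Sobel (1982). The closest paper is KK, cited here in its July 2026 version. I take from it the model, the observation that a punished Sender may be assumed truthful, and the use of caps as punishments in the applications. The reduction of WRP to two stage-game punishments (Lemma~\ref{lem:FM}) is due to Farrell and Maskin (1989). G\"unther, Kuzmics and Salomon (2019) repaired a step in its proof, and KK extended it to infinite games.

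Evans and Maskin (1989) prove that generic finite two-player games have an efficient WRP equilibrium when players are patient. For finite games, my Lemma~\ref{lem:dich} can be extracted from their theorem by passing to a limit. The proof here covers compact spaces and constructs the Receiver's punishment directly. Genericity says nothing about a given game, whereas Theorem~\ref{thm:main} identifies the exceptions among cheap talk games with a rich language.

Menus are the instrument of the delegation literature (Holmstr\"om 1984; with lotteries, Kov\'a\v{c} and Mylovanov 2009). There only the agent chooses from the menu, while here it is valued once for each player. The count of messages in Lemma~\ref{lem:stage} is familiar from constrained persuasion (Le Treust and Tomala 2019). Filipovich (2007) studies one-shot cheap talk on a circle, the state space of Example~\ref{ex:circle}.

Renault, Solan and Vieille (2013), Margaria and Smolin (2018) and Jain (2026) analyze dynamic cheap talk with Markov states, without renegotiation. Strulovici (2022) treats renegotiation with persistent states in a contracting model.

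\section{Model}\label{sec:model}

\subsection{The Stage Game}

The states $\Theta$, actions $A$ and messages $M\supseteq\Theta$ are compact metrizable spaces. KK take $M=\Theta$. The prior $\mu$ has full support, and $\E$ denotes expectation under $\mu$. The utilities $u_S,u_R:A\times\Theta\to\mathbb R$ of the Sender (she) and the Receiver (he) are continuous, and are extended linearly to lotteries. Strategies are measurable maps $\sigma:\Theta\to\Delta(M)$ and $\rho:M\to\Delta(A)$, with ex ante payoffs $u_i(\sigma,\rho)$. Truth-telling is denoted $\tau$.

The profiles $(\sigma,\rho)$ and $(\tau,\rho\circ\sigma)$ have the same outcome. Hence the set $\cF$ of feasible payoffs $(v_S,v_R)$ is the image of the set of distributions on $A\times\Theta$ with marginal $\mu$. It is compact and convex. Put
\[
r^*=\E\max_a u_R(a,\theta),\qquad \smax=\E\max_a u_S(a,\theta),
\]
\[
\bar u_R=\max_a\E u_R(a,\theta),\qquad \bar u_S=\min_a\E u_S(a,\theta),
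\]
and write $u^*=(\smax,r^*)$ and $\bar u=(\bar u_S,\bar u_R)$. The Pareto frontier runs from the Sender's favorite point $v^S=(\smax,r_*)$ to the Receiver's favorite point $v^R=(s^*,r^*)$. Thus $s^*$ is the most the Sender can get while the Receiver gets his first best. The frontier is $\{(\varphi(r),r):r_*\le r\le r^*\}$, where $\varphi$ is continuous, concave and strictly decreasing.

\subsection{Menus and Information}

A \emph{menu} is a nonempty closed set $K\subseteq\Delta(A)$. Player $i$'s values for a menu $K$, and for the information conveyed by $\sigma$, are
\[
U_i(K)=\E\max_{p\in K}u_i(p,\theta),\qquad I_i(\sigma)=\sup_\rho u_i(\sigma,\rho).
\]
The payoffs at which the Sender and the Receiver, respectively, can be punished are
\begin{align*}
\cP&=\{v\in\mathbb R^2: U_S(K)\le v_S\text{ and }U_R(K)\ge v_R\text{ for some }K\},\\
\cQ&=\{v\in\mathbb R^2: I_S(\sigma)\ge v_S\text{ and }I_R(\sigma)\le v_R\text{ for some }\sigma\}.
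\end{align*}
Let $\cO=\inte\cP\cap\inte\cQ$. This is the set on which all four inequalities can be made strict. I draw $v_S$ horizontally. A point strictly southeast of a point of $\cP$ is then in $\inte\cP$, and a point strictly northwest of a point of $\cl\cQ$ is in $\inte\cQ$.

\begin{definition}
The language is \emph{rich} if $M$ is infinite, or $|M|>|\Theta|$, or $|M|\ge|A|$.
\end{definition}

\begin{lemma}\label{lem:stage}
\begin{enumerate}
\item[(a)] Let $K_\rho$ be the closure of $\rho(M)$. Then $\sup_{\sigma'}u_S(\sigma',\rho)=U_S(K_\rho)$, and $u_R(\sigma,\rho)\le U_R(K_\rho)$ for all $\sigma$. For every menu $K$ there is a $\rho$ with $K_\rho\subseteq K$ and $u_R(\tau,\rho)=U_R(K)$.
\item[(b)] The set of pairs $(U_S(K),U_R(K))$ is compact and convex. Hence $\cP$ is closed and convex.
\item[(c)] The segment from any point of $\cQ$ to $\bar u$ lies in $\cQ$. If the language is rich, $\cQ$ is convex.
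\end{enumerate}
\end{lemma}

\begin{proof}
(a) Against $\rho$, the lottery induced in any state is a mixture of elements of $K_\rho$, so $u_i(\sigma,\rho)\le U_i(K_\rho)$. Take a sequence of messages whose lotteries are dense in $K_\rho$. By sending the first one that is $\epsilon$-optimal in her state, the Sender gets at least $U_S(K_\rho)-\epsilon$. For the last claim, let $\rho$ be a measurable selection from $\arg\max_{p\in K}u_R(p,\theta)$ on $\Theta$, and a fixed element of $K$ elsewhere.

(b) The space of menus is compact in the Hausdorff metric and each $U_i$ is continuous on it. Moreover $U_i(tK+(1-t)K')=tU_i(K)+(1-t)U_i(K')$ for $t\in[0,1]$.

(c) A constant strategy $\sigma^0$ gives $u_S(\sigma^0,\rho)\ge\bar u_S$ and $u_R(\sigma^0,\rho)\le\bar u_R$ for every $\rho$. Mixing $\sigma$ with $\sigma^0$ proves the first claim.

For the second, toss a coin to choose between two strategies and disclose the toss. This averages the values $I_i$ but uses the message space $M\times\{1,2\}$. It suffices to fit the result into $M$ without lowering $I_S$ or raising $I_R$. If $M$ is infinite, the two message spaces are Borel isomorphic. If $|A|\le|M|<\infty$, assign a Sender-optimal action to each message and merge messages with the same action. If $|\Theta|<|M|<\infty$, discard unused messages and multiply the probability of each remaining message $j$, in every state, by $x_j\ge0$. Both $I_i$ are linear in $x$. Maximize $I_S$ subject to the $|\Theta|+1$ equations stating that probabilities sum to one and that $I_R$ is unchanged. An optimal vertex of this polytope uses at most $|\Theta|+1$ messages.
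\end{proof}

By part (a), the payoff of every stage Nash equilibrium lies in $\cP\cap\cQ$. This includes the payoff $n=(n_S,\bar u_R)$ of a babbling equilibrium. Taking $K=\Delta(A)$ and $\sigma=\tau$ shows that $u^*\in\cP\cap\cQ$ as well. Finally, the constant action that is worst for the Sender has a payoff $e\in\cF\cap\cP$ with $e_S=\bar u_S$.

\subsection{The Repeated Game and Renegotiation}

The stage game is played at $t=0,1,\dots$, with states drawn independently from $\mu$. Payoffs are discounted averages with a common factor $\delta\in(0,1)$. As in KK, the public history records, for each past period, the Sender's strategy and the induced distribution of states and actions. A subgame perfect equilibrium is \emph{WRP} if none of its continuation equilibria is strictly better for both players than another one. Repeating a stage Nash equilibrium is always WRP.

\begin{lemma}[Farrell and Maskin; KK]\label{lem:FM}
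\begin{enumerate}
\item[(a)] Let $l_i$ and $h_i$ be the infimum and supremum of player $i$'s continuation payoffs in a WRP equilibrium. Then $(l_S,h_R)\in\cF\cap\cP$ and $(h_S,l_R)\in\cF\cap\cl\cQ$.
\item[(b)] Each $v\in\cF\cap\cO$ is a WRP payoff for all $\delta$ close enough to $1$.
\end{enumerate}
\end{lemma}

A proof of this version is in the Appendix.

\section{Main Result}\label{sec:main}

Let $V$ be the supremum of the Receiver's payoff over all $\delta\in(0,1)$ and all WRP equilibria. The conclusion of KK's theorem is that $V<r^*$, and the largest constant $\eta$ for which it holds is $r^*-V$. Define
\[
s_0=\min\{U_S(K):U_R(K)=r^*\},\qquad \hat V=\max\{v_R:v\in\cF\cap\cP\}.
\]
Both extrema are attained, by Lemma~\ref{lem:stage}(b).

\begin{definition}
The game is \emph{rigid} if there are $\kappa>0$ and $c\in\mathbb R$ such that
\[
U_S(K)\ge\kappa U_R(K)+c\ \text{ for all }K,\qquad I_S(\sigma)\le\kappa I_R(\sigma)+c\ \text{ for all }\sigma.
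\]
\end{definition}

\begin{theorem}\label{thm:main}
Consider any cheap talk game as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] $V\le\hat V$. Moreover, $V<r^*$ if and only if $s_0>s^*$.
\item[(b)] Suppose that the game is not rigid and that $\cQ$ is convex, as it is when the language is rich. Then $V=\hat V$. For every $\epsilon>0$ there is a Pareto efficient $v$ with $v_R>\hat V-\epsilon$ that is a WRP payoff for all $\delta$ close enough to $1$.
\item[(c)] If the game is rigid, then for every $\delta$ the WRP payoffs are exactly the stage Nash equilibrium payoffs.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The following lemma explains why the Receiver's punishment can be left out of the program for $\hat V$.

\begin{lemma}\label{lem:dich}
If $v$ is Pareto efficient, $r_*<v_R<r^*$ and $v\notin\cP$, then $v\in\cQ$.
\end{lemma}

If no menu punishes the Sender at $v$, a minimax argument produces a single lie that defeats every attempt. Mixing this lie with the truth punishes the Receiver, and the mixing weights are the multipliers on the two inequalities defining $\cP$. Both players can therefore be punished, in a weak sense, at the point where the frontier leaves $\cP$. The rest of the proof shows that, when $\cQ$ is convex, the inequalities can be made strict nearby unless the game is rigid or a stage equilibrium already attains $\hat V$.

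\begin{remark}\label{rem:nonrigid}
In a rigid game, every stage equilibrium $(\sigma,\rho)$ with payoff $v$ satisfies $v_S\ge\kappa v_R+c=\kappa I_R(\sigma)+c\ge I_S(\sigma)$. Apply this to babbling. The game is not rigid if some action that is optimal for the Receiver under the prior is not optimal for the Sender under the prior.
\end{remark}

KK's theorem follows, without the assumption that optimal actions are distinct.

\begin{corollary}\label{cor:KK}
Suppose that the Receiver has a unique optimal action $a^*(\theta)$ in each state, and let $A^*=a^*(\Theta)$. Then $V<r^*$ if and only if
\[
\Gamma:=\E\Big[\max_{a\in A^*}u_S(a,\theta)-u_S(a^*(\theta),\theta)\Big]>0.
\]
\end{corollary}

\begin{proof}
By continuity and full support, $U_R(K)=r^*$ if and only if $K$ contains the point mass on every action in $A^*$. Hence $s_0-s^*=\Gamma$.
\end{proof}

The inequality $\Gamma>0$ is KK's minimal conflict assumption. Parts (b) and (c) of the theorem also settle when efficiency is possible.

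\begin{corollary}
With a rich language, a Pareto efficient WRP equilibrium exists for some $\delta$ if and only if the game is not rigid or has a Pareto efficient stage Nash equilibrium.
\end{corollary}

The next two games satisfy all of KK's assumptions and have no efficient WRP equilibrium.

\begin{example}\label{ex:circle}
Let $\Theta=M=A=\mathbb R/2\pi\mathbb Z$ with the uniform prior. Let $u_R=\cos(a-\theta)$ and $u_S=\cos(a-\theta-b)$, where $0<b<\pi$. Rotating states shows that $U_S=U_R$, and rotating actions shows that $I_S=I_R$. The game is rigid, and every stage equilibrium has $v_S=v_R$. In such an equilibrium the Receiver cannot gain by rotating all his actions, so $\sin(a-\theta)$ has mean zero. Expanding $u_S$ gives $v_S=v_R\cos b$. Hence $(0,0)$ is the only WRP payoff at any $\delta$, although both players could have $\cos(b/2)$.

Now take any full support prior with $\E(\cos\theta,\sin\theta)\ne0$. By Remark~\ref{rem:nonrigid} the game is not rigid, so it has an efficient WRP payoff $v$. Since $I_S=I_R$ still holds, Lemma~\ref{lem:FM}(a) gives $v_R\ge v_S$, and efficiency gives $v_R\ge\cos(b/2)$. So $V$ is discontinuous in the prior.
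\end{example}

\begin{example}
Let $\Theta=M=A=\mathbb Z/3\mathbb Z$ with the uniform prior. Let $(u_S,u_R)$ be $(0,3)$, $(3,2)$ and $(2,0)$ when $a-\theta$ is $0$, $1$ and $2$, respectively. Since $u_S(a,\theta)=u_R(a,\theta+1)=u_R(a-1,\theta)$, the game is rigid with $\kappa=1$ and $c=0$.

An efficient stage equilibrium would use only actions $a\in\{\theta,\theta+1\}$ and would have $v_S=v_R$. So in some state $\theta$, some message $m$ sent in that state leads to action $\theta$ with positive probability. If $m$ is sent only in state $\theta$, that action is the Receiver's unique best reply. If $m$ is also sent in another state, efficiency permits at most one action. Either way the Sender gets $0$ from $m$ in state $\theta$. As she does not deviate, every message must induce action $\theta$. This is inefficient in state $\theta+1$, a contradiction.
\end{example}

\section{Applications}\label{sec:app}

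\subsection{State-independent Sender Preferences}

Let $u_S$ depend on the action alone, and let $u_R$ be any continuous function. Write $B(\theta)=\arg\max_a u_R(a,\theta)$ and $K_s=\{p:u_S(p)\le s\}$.

\begin{proposition}
With state-independent Sender preferences,
\[
V=\max\{v_R:v\in\cF,\ v_R\le U_R(K_{v_S})\}.
\]
Moreover, $V<r^*$ if and only if $\ \sup_\theta\min_{a\in B(\theta)}u_S(a)>\E\max_{a\in B(\theta)}u_S(a)$.
\end{proposition}

\begin{proof}
We have $U_S(K)\le s$ if and only if $K\subseteq K_s$, so the displayed maximum is $\hat V$. Since $I_S\equiv\smax$, the set $\cQ$ is a quadrant, and Theorem~\ref{thm:main}(b) applies unless the game is rigid. If it is rigid, then $\kappa r^*+c\le\smax\le\kappa\bar u_R+c$, so babbling attains $r^*$ and again $V=\hat V$. Finally, $U_R(K)=r^*$ if and only if $K$ contains a lottery on $B(\theta)$ for every $\theta$. The two sides of the last inequality are therefore $s_0$ and $s^*$.
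\end{proof}

In KK's binary game, where the conflict state has probability $\alpha$, the frontier is $v_S+v_R=2-\alpha$ and $U_R(K_s)=\alpha+(1-\alpha)s$. The formula returns their value $1-\alpha(1-\alpha)/(2-\alpha)$.

\subsection{Quadratic Preferences}

Let $\Theta,A\subset\mathbb R^d$ be compact, and let $u_R=-|a-\theta|^2$ and $u_S=-|a-\theta-b|^2$ with $b\ne0$. Assume that $A$ contains the convex hull of $\Theta\cup(\Theta+b)$. Let
\[
\omega=\sup_C|\Pr(\theta\in C)-\Pr(\theta+b\in C)|
\]
be the total variation distance between the prior and its shift.

\begin{proposition}\label{prop:quad}
In this model $V=\hat V=-\lambda^2|b|^2$ for some $\lambda\in[0,\frac12]$.
\begin{enumerate}
\item[(a)] $\lambda\ge\frac12-\frac54\omega^{1/3}$. In particular, for a fixed prior with a Lebesgue density, $V/|b|^2\to-\frac14$ as $b\to0$.
\item[(b)] If $\Theta=[0,1]$, $b>0$ and the prior has a log-concave density, then $V=-\E(\theta-x)_+^2$, where $x\in(0,1)$ is the unique solution of
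\[
\sqrt{\E(\theta-x)_+^2}+\sqrt{\E(\theta+b-x)_+^2}=b.
\]
\end{enumerate}
\end{proposition}

The proof is in the Appendix. The corresponding efficient action is $\theta+\lambda b$. Part (b) shows that the caps KK use for the uniform prior are optimal for all log-concave priors, even against menus of lotteries. For the uniform prior and small $b$, it reduces to their equation $(1-\lambda)^{2/3}-\lambda^{2/3}=(b/3)^{1/3}$. Since $\omega=b$ there, the exponent $1/3$ in part (a) cannot be improved.

\section{Discussion}\label{sec:disc}

\subsection{Dependent States}

Suppose that a variable $z_t$, with values in a measurable space $Z$, is publicly observed at the start of period $t$. Given $z_t=z$, the law of $(\theta_t,z_{t+1})$ depends neither on earlier events nor on play. Call its marginals $\mu_z$ and $P(z,\cdot)$. Taking $z_t=(\theta_0,\dots,\theta_{t-1})$ covers every process whose past states become public. For a Markov process one can take $z_t=\theta_{t-1}$.

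Strategies are measurable functions of the public history, which now includes $z_0,\dots,z_t$. An equilibrium is WRP if no two continuation equilibria at histories \emph{with the same current $z$} are strictly Pareto ranked. Let $V_\delta(z)$ be the Receiver's supremum WRP payoff when $z_0=z$, and let $r^*_\delta(z)$ be his discounted first best.

If $Z$ is finite and $P$ is irreducible, with stationary distribution $\pi$, the \emph{averaged game} is the one-shot game in which $z$ is drawn from $\pi$ and announced before $\theta$ is drawn from $\mu_z$. Its strategies and menus are indexed by $z$, and $U_i$, $I_i$ and $\bar u_i$ are $\pi$-averages. Its feasible set is that of the prior $\sum_z\pi(z)\mu_z$. Write $\hat V^\pi$ and $s_0^\pi$ for its versions of $\hat V$ and $s_0$.

\begin{theorem}\label{thm:dep}
\begin{enumerate}
\item[(a)] Suppose that the Receiver has a unique optimal action in each state, that $\Gamma>0$, and that $\mu_z\ge c\mu$ for some $c>0$ and all $z$. There is an $\eta>0$, depending only on $c$, $\mu$ and the utilities, such that $V_\delta(z)\le r_\delta^*(z)-\eta$ for all $\delta$ and $z$.
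\item[(b)] Suppose instead that $Z$ is finite, $P$ is irreducible and $\mu=\sum_z\pi(z)\mu_z$. Fix $z$ and let $\delta\to1$. Then $\limsup V_\delta(z)\le\hat V^\pi$. If $s_0^\pi>s^*$, then $\hat V^\pi<r^*$, and otherwise $V_\delta(z)\to r^*$. If the language is rich and the averaged game is not rigid, then $V_\delta(z)\to\hat V^\pi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dep}. Menus that ignore $z$ remain available, so $\hat V^\pi\ge\hat V$. Under the conditions of the last sentence of (b), a patient Receiver therefore does at least as well as with independent draws from the same long-run distribution.

\subsection{Few Messages}

The language fails to be rich only if $M=\Theta$ is finite and there are more actions than states. Parts (a) and (c) of Theorem~\ref{thm:main} cover this case, but I do not know whether the conclusion of part (b) always holds in it. The Receiver's value is still determined by the stage game, through a program that need not be convex. Let $N$ be his supremum payoff over stage Nash equilibria.

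\begin{proposition}\label{prop:few}
In every game of Section~\ref{sec:model}, $V=\max\big\{N,\ \sup_{v\in\cF\cap\cO}v_R\big\}$, where $\sup\emptyset=-\infty$.
\end{proposition}

\subsection{Observability}

The upper bounds $V\le\hat V$ and those in Theorem~\ref{thm:dep} hold for perfect public equilibria under any public monitoring of play; see the remark after Lemma~\ref{lem:linear}. The equilibria I construct do use KK's assumption that randomized stage strategies are observed. I make no claim that $\hat V$ can be approached without it.

\section{Conclusion}\label{sec:concl}

In KK's model, whether renegotiation costs the Receiver anything is decided by comparing two numbers, $s_0$ and $s^*$. With a rich language and outside rigid games, the cost is $r^*-\hat V$, and it entails no loss of efficiency. In rigid games, renegotiation removes every gain from repetition. Two problems remain open here: the exact value when only realized play is observed, and the case of persistent states that never become public.

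\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:FM}}

Part (b) is the case $|Z|=1$ of Lemma~\ref{lem:construct} below, whose proof uses only Lemma~\ref{lem:stage}.

For (a), note that continuation payoffs lie in $\cF$, which is closed and convex. Given $\epsilon>0$, choose continuation payoffs $w,w'$ with $w_R>h_R-\epsilon$ and $w'_S<l_S+\epsilon$. One of them satisfies both inequalities, since otherwise $w$ strictly dominates $w'$. Hence $(l_S,h_R)\in\cF$. Let $(\sigma,\rho)$ be played at the corresponding history. The Receiver's payoff equation and the Sender's one-shot deviations give
\[
h_R-\epsilon<(1-\delta)U_R(K_\rho)+\delta h_R,\qquad l_S+\epsilon>(1-\delta)U_S(K_\rho)+\delta l_S.
\]
Letting $\epsilon\to0$ shows that $(l_S,h_R)\in\cP$. With the roles exchanged, the same argument gives $(h_S,l_R)\in\cF$ and a $\sigma$ with $I_S(\sigma)>h_S-\epsilon/(1-\delta)$ and $I_R(\sigma)<l_R+\epsilon/(1-\delta)$.\qed

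\subsection{Proof of Lemma~\ref{lem:dich}}

Since $r_*<v_R<r^*$, the set $\cF$ has a supporting line at $v$ with strictly positive weights. After a positive affine change of each utility, we may assume that $v=(0,0)$ and that
\begin{equation}\label{eq:sum}
u_S(\sigma,\rho)+u_R(\sigma,\rho)\le0\quad\text{for all }(\sigma,\rho).
\end{equation}
Separate $v$ from the closed convex set $\cP$, which is unbounded to the south and to the east. This gives $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and $\alpha U_S(K)>\beta U_R(K)$ for all $K$.

Let $X$ be the weakly compact convex set of distributions on $\Theta\times\Theta$ with first marginal $\mu$. We identify it with the Sender strategies that use only messages in $\Theta$. Let $Y$ be the convex set of continuous maps $\rho:\Theta\to\Delta(A)$. The function
\[
f(\sigma,\rho)=\alpha u_S(\sigma,\rho)-\beta u_R(\tau,\rho)
\]
on $X\times Y$ is affine in each argument and continuous in the first. For such a function, $\max_X\inf_Yf=\inf_Y\max_Xf$ (Fan 1953). By Lemma~\ref{lem:stage}(a), $\max_Xf(\cdot,\rho)\ge\alpha U_S(K_\rho)-\beta U_R(K_\rho)>0$. So there is a $\hat\sigma$ such that
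\begin{equation}\label{eq:lie}
\alpha u_S(\hat\sigma,\rho)\ge\beta u_R(\tau,\rho)
\end{equation}
for every continuous $\rho$.

Inequality \eqref{eq:lie} extends to measurable $\rho$. Let $\nu$ be the distribution of messages under $\hat\sigma$. By Lusin's theorem, $\rho$ is continuous on a closed set whose complement has arbitrarily small $(\mu+\nu)$-measure. A continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole space (Dugundji 1951). Apply \eqref{eq:lie} to the extension and use the boundedness of the utilities.

Now put $\sigma=\alpha\hat\sigma+\beta\tau$. For every $\rho$, \eqref{eq:lie} and \eqref{eq:sum} give
\[
u_R(\sigma,\rho)=\alpha u_R(\hat\sigma,\rho)+\beta u_R(\tau,\rho)\le\alpha\big[u_R(\hat\sigma,\rho)+u_S(\hat\sigma,\rho)\big]\le0.
\]
Thus $I_R(\sigma)\le0$. Choose $\rho_0$ so that $(\tau,\rho_0)$ has payoff $v=(0,0)$. Then
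\[
I_S(\sigma)\ge u_S(\sigma,\rho_0)=\alpha u_S(\hat\sigma,\rho_0)\ge\beta u_R(\tau,\rho_0)=0.
\]
Hence $v\in\cQ$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Both $v^S$ and $n$ lie in $\cF\cap\cP$, so $\hat V\ge\max\{r_*,\bar u_R\}$. The point $\hat v=(\varphi(\hat V),\hat V)$ is therefore efficient and lies in $\cP$. The main step is a statement about the stage game.

\begin{lemma}\label{lem:geom}
Suppose that $\hat V=r^*$, or that $\cQ$ is convex and the game is not rigid. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $u^*\in\cF$;
\item[(ii)] $\hat V=\bar u_R$;
\item[(iii)] $\cF\cap\cO$ contains efficient points with $v_R$ arbitrarily close to $\hat V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (i) and (ii) fail. Then $s^*<\smax$, $r_*<r^*$ and $\bar u_R<\hat V$. Also $\bar u_S<\smax$, since otherwise every action is optimal for the Sender on the support of the prior, and her payoff is constant on $\cF$.

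Suppose first that $\hat V=r^*$, so that $v^R\in\cP$. For small $\epsilon>0$, the point $(1-\epsilon)u^*+\epsilon\bar u\in\cQ$ is strictly southeast of $v^R$. Hence $v^R\in\inte\cQ$. All other efficient points are strictly southeast of $v^R$ and so lie in $\inte\cP$. Those close to $v^R$ give (iii).

From now on let $\hat V<r^*$. By Lemma~\ref{lem:dich}, $(\varphi(r),r)\in\cQ$ for $\hat V<r<r^*$. Therefore $\hat v\in\cl\cQ$.

\emph{Step 1: $\cO\ne\emptyset$.} Otherwise we can separate the open convex sets $\inte\cP$ and $\inte\cQ$. There are then $(\alpha,\beta)\ne0$ and $c$ such that $\alpha v_S-\beta v_R$ is at least $c$ on $\cP$ and at most $c$ on $\cQ$. The shape of $\cP$ forces $\alpha,\beta\ge0$. If $\beta=0$, comparing $e\in\cP$ with $u^*\in\cQ$ gives $\bar u_S\ge\smax$. If $\alpha=0$, comparing $u^*\in\cP$ with $n\in\cQ$ gives $r^*\le\bar u_R$. Both are false. So $\alpha,\beta>0$ and the game is rigid, a contradiction.

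It follows that $\cO$ is open and convex, with $\cl\cO=\cP\cap\cl\cQ$. In particular $n,\hat v,u^*\in\cl\cO$.

\emph{Step 2: $\cF\cap\cO\ne\emptyset$.} If $n_S>\hat v_S$, the midpoint of $n$ and $\hat v$ is strictly southeast of $\hat v\in\cP$ and strictly northwest of $n\in\cQ$, so it lies in $\cF\cap\cO$.

Let $n_S\le\hat v_S$, and suppose that $\cF\cap\cO=\emptyset$. Then some nonzero $L(v)=\alpha v_S+\beta v_R$ satisfies $L\le c$ on $\cF$ and $L>c$ on $\cO$. Thus $L(n)=L(\hat v)=c$. Since $n_S\le\hat v_S$ and $n_R<\hat V$, we get $\alpha\ne0$ and $\alpha\beta\le0$. If $\alpha<0\le\beta$, then $L(v^R)>L(\hat v)$, because $v^R$ is strictly northwest of $\hat v$. This is impossible, so $\alpha>0\ge\beta$. Now $L(v^S)\le L(\hat v)$ forces $\hat v_S=\smax$, and then $L(u^*)\ge L(\hat v)$ forces $\beta=0$. Consequently $v_S>\smax$ on $\cO$, which contradicts $\cO\subseteq\cQ$.

\emph{Step 3: reaching the frontier.} The open segment from a point of $\cF\cap\cO$ to $\hat v$ lies in $\cF\cap\cO$. So we can take $x\in\cF\cap\cO$ as close to $\hat v$ as we like. Let $y$ be the last point of $\cF$ on the segment from $x$ to $u^*$. Since $y\ne u^*$, we have $y\in\cO$, and $x_R\le y_R\le\hat V$.

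Separate $\cF$ from the segment $(y,u^*]$. This gives a nonzero linear $L$ with $L(u^*)\ge L(y)=\max_\cF L$. Comparing $u^*$ with $v^R$ and with $v^S$ shows that both weights of $L$ are nonnegative. Neither is zero, because $y\in\cO$ implies $y_S<\smax$ and $y_R<r^*$. Hence $y$ is efficient, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:FM}(a) gives $V\le\hat V$. I claim that in each case of Lemma~\ref{lem:geom}, patient players have efficient WRP payoffs with $v_R$ arbitrarily close to $\hat V$.

In case (iii) this follows from Lemma~\ref{lem:FM}(b). In case (i), a profile with payoff $u^*$ is a stage Nash equilibrium.

Consider case (ii) with $\hat V<r^*$. If $n_S<\varphi(\hat V)$, then for small $\epsilon>0$ the point $p=(1-\epsilon)n+\epsilon u^*\in\cP$ has $p_R>\hat V$ and $p_S<\varphi(p_R)$. This puts $(\varphi(p_R),p_R)$ in $\cF\cap\cP$, contrary to the definition of $\hat V$. So $n=\hat v$, and babbling is efficient.

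In case (ii) with $\hat V=r^*$, either $n=v^R$ or $n_S<s^*$. In the latter event, permanent reversion to babbling sustains $v^R$ for large $\delta$. The Receiver gets $r^*$ after every history, so this equilibrium is WRP.

The claim proves (b), and it shows that $\hat V=r^*$ implies $V=r^*$ in every game. Since $\hat V=r^*$ means $v^R\in\cP$, which means $s_0\le s^*$, part (a) follows.

For (c), rigidity and Lemma~\ref{lem:FM}(a) give $l_S\ge\kappa h_R+c$ and $h_S\le\kappa l_R+c$. Hence $(h_S-l_S)+\kappa(h_R-l_R)\le0$, and all continuation payoffs coincide. The profile played in the first period is then a stage Nash equilibrium with that payoff. The converse is immediate.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quad}}

Both $I_S(\sigma)$ and $I_R(\sigma)$ equal minus the mean squared error of the posterior mean. Their common range is an interval, because it varies continuously along mixtures of strategies. So $\cQ$ is convex and lies in $\{v_S\le v_R\}$. By Remark~\ref{rem:nonrigid} and Theorem~\ref{thm:main}(b), $V=\hat V$, and there is an efficient WRP payoff. By Lemma~\ref{lem:FM}(a) that payoff has $v_S\le v_R$. The frontier consists of the points $(-(1-\lambda)^2|b|^2,-\lambda^2|b|^2)$ with $\lambda\in[0,1]$, so $\hat v$ has $\lambda\le\frac12$.

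Let $K$ be a menu showing that $\hat v\in\cP$, and define
\[
g(y)=\min_{p\in K}\Big(\int|a-y|^2\,dp(a)\Big)^{1/2},\qquad y\in\mathbb R^d.
\]
This function is $1$-Lipschitz, $\E g(\theta)^2\le\lambda^2|b|^2$, and $\E g(\theta+b)^2\ge(1-\lambda)^2|b|^2$.

(a) Rescale so that $|b|=1$. We have $\omega>0$ because $\Theta$ is compact. The bound is trivial if $\omega>\frac18$, so let $t=\omega^{-1/3}\ge2$. Split $g^2$ as $\min\{g^2,t^2\}+(g^2-t^2)_+$. When $\theta$ is replaced by $\theta+b$, the mean of the first term rises by at most $t^2\omega$. The second term rises pointwise by at most
\[
(2g(\theta)+1)\mathbf 1\{g(\theta)>t-1\}\le 6g(\theta)^2/t.
\]
Therefore $1-2\lambda=(1-\lambda)^2-\lambda^2\le t^2\omega+6\lambda^2/t\le\frac52\omega^{1/3}$. For a prior with a density, $\omega\to0$ as $b\to0$, since translation is continuous in $L^1$.

(b) The cap $\Delta([0,x])$, with $x\in[0,1]$, has $U_R=-\E(\theta-x)_+^2$ and $U_S=-\E(\theta+b-x)_+^2$. Since $U_R(K)\ge\bar u_R\ge-\E\theta^2$, some cap has the same $U_R$ as $K$. For this cap put $D(y)=g(y)^2-(y-x)_+^2$, so that $\E D(\theta)=0$. I show that $\E D(\theta+b)\le0$, which means that the cap has a weakly lower $U_S$ than $K$.

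If $D\ge0$ on $[0,1]$, then $D=0$ there. So $g(1)=1-x$, and the Lipschitz bound gives $D\le0$ on $[1,\infty)$, as required.

Otherwise $D$ takes both signs on $(0,1)$. The function $g(y)^2-y^2$ is a minimum of affine functions. Hence $D$ is concave on $[x,\infty)$, and it is nonnegative on $[0,x]$. So there is a $y_0\in(0,1)$ with $D\ge0$ before $y_0$ and $D\le0$ after it. Let $f$ be the density and let $k=f(y_0-b)/f(y_0)$. By log-concavity, $f(y-b)-kf(y)$ is nonpositive before $y_0$ and nonnegative after it. Thus
\[
\E D(\theta+b)=\int D(y)\,[f(y-b)-kf(y)]\,dy\le0.
\]

Caps therefore suffice, and
\[
\lambda b=\min_{x\in[0,1]}\max\Big\{\sqrt{\E(\theta-x)_+^2},\ b-\sqrt{\E(\theta+b-x)_+^2}\Big\}.
\]
The first expression falls strictly from a positive value to zero. The second rises from a negative value to a positive one. The minimum is at their unique crossing.\qed

\subsection{Proof of Proposition~\ref{prop:few}}

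Lemma~\ref{lem:FM}(b) and repetition of stage equilibria give ``$\ge$''. Conversely, take a WRP equilibrium with $h_R>N$. Then $x=(l_S,h_R)\in\cF\cap\cP$ and $y=(h_S,l_R)\in\cF\cap\cl\cQ$ are distinct, as in the proof of Theorem~\ref{thm:main}(c). It suffices to show that every $m$ in the open segment $(x,y)$ is a limit of points of $\cF\cap\cO$. If $l_S<h_S$ and $l_R<h_R$, then $m$ is itself such a point.

Suppose that $l_R=h_R$. This number exceeds $N\ge\bar u_R$. For small $\epsilon$, the point $(1-\epsilon)y+\epsilon\bar u\in\cl\cQ$ is strictly southeast of $m$, so $m\in\inte\cQ$. Moving $m$ slightly toward $n$ takes it strictly southeast of $x$, and hence into $\cF\cap\cO$.

Suppose that $l_S=h_S$. This number is at least $\bar u_S$, because $x\in\cP$. If it exceeds $\bar u_S$, then $(1-\epsilon)x+\epsilon e\in\cP$ is strictly northwest of $m$ for small $\epsilon$, so $m\in\inte\cP$. Moving $m$ slightly toward $e$ takes it strictly northwest of $y$, and hence into $\cF\cap\cO$.

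Finally let $l_S=h_S=\bar u_S$. Then $\bar u_S<\smax$, since otherwise the Sender is indifferent among all outcomes and $N=r^*$. Also $m_R>l_R\ge\bar u_R$. So $(1-\epsilon)\bar u+\epsilon u^*\in\cQ$ is strictly southeast of $m$ for small $\epsilon$, and $m\in\inte\cQ$. Moving $m$ slightly toward $v^S$ takes it strictly southeast of $x$, and hence into $\cF\cap\cO$.\qed

\section{Dependent States}\label{app:dep}

For a bounded measurable function $\psi$ on $Z$, write $G_\delta\psi=(1-\delta)\sum_{t\ge0}\delta^tP^t\psi$. Write $U_i(K;\nu)$ for the value of a menu under the prior $\nu$. The next two lemmas replace the two halves of Lemma~\ref{lem:FM}.

\begin{lemma}\label{lem:linear}
Let $\alpha,\beta\ge0$, and suppose that $\beta U_R(K;\mu_z)-\alpha U_S(K;\mu_z)\le\psi(z)$ for all $K$ and $z$. Then every WRP payoff $w$ starting from $z$ satisfies $\beta w_R-\alpha w_S\le G_\delta\psi(z)$.
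\end{lemma}

\begin{proof}
Let $W(z)$ be the set of continuation payoffs at histories ending in $z$, and put
\[
\Lambda=\sup\{\beta w_R-\alpha w'_S-G_\delta\psi(z):z\in Z,\ w,w'\in W(z)\}<\infty.
\]
For $w,w'\in W(z)$, WRP gives $w_S\le w'_S$ or $w_R\le w'_R$. The supremum is therefore unchanged if we require $w=w'$.

Take a history ending in $z$, with payoff $w$ and prescribed profile $(\sigma,\rho)$. Let $\tilde w(z')$ be the continuation payoff if both players conform and $z'$ is drawn. Let $\tilde w'(z')$ be the one that follows a deviation to $\sigma'$. The law of $z'$ is the same in both cases. With stage payoffs computed under $\mu_z$,
\begin{align*}
\beta w_R-\alpha w_S\le{}&(1-\delta)\big[\beta u_R(\sigma,\rho)-\alpha u_S(\sigma',\rho)\big]\\
&+\delta\int\big[\beta\tilde w_R(z')-\alpha\tilde w'_S(z')\big]P(z,dz').
\end{align*}
The integral is at most $PG_\delta\psi(z)+\Lambda$. By Lemma~\ref{lem:stage}(a), the infimum of the first bracket over $\sigma'$ is at most $\psi(z)$. Thus $\beta w_R-\alpha w_S\le G_\delta\psi(z)+\delta\Lambda$. Hence $\Lambda\le\delta\Lambda$, and $\Lambda\le0$.
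\end{proof}

\begin{remark}
Under other forms of public monitoring, continuation payoffs may be random given $z'$. The bound defining $\Lambda$ holds for every pair in $W(z')$, so it survives conditional expectations, and the proof is unchanged.
\end{remark}

For the construction, the temptation to deviate during a punishment varies with $z$. I therefore let the punishment run down faster in periods when this temptation is larger.

\begin{lemma}\label{lem:construct}
Let $Z$ be finite and $P$ irreducible, and let $v\in\cF\cap\cO$ in the averaged game. Write $v=\pi x^0:=\sum_z\pi(z)x^0(z)$, where $x^0(z)$ is feasible under $\mu_z$. For all $\delta$ close enough to $1$, $G_\delta x^0(z)$ is a WRP payoff starting from $z$.
\end{lemma}

\begin{proof}
Fix a player $i$ and let $j$ be the other player. By Lemma~\ref{lem:stage}(a) and the definition of $\cO$, there are stage profiles $y^i(z)$, with payoff vectors $x^i(z)$, such that $\pi b^i<v_i$ and $\pi x^i_j>v_j$. Here $b^i(z)\ge x^i_i(z)$ is the supremum of $i$'s stage payoff against $j$'s part of $y^i(z)$. Suppressing the index $i$, put
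\[
d=x^i-x^0,\qquad g=b^i-x^i_i+\zeta,
\]
with $\zeta>0$ so small that $\pi d_i<-\pi g$. Note that $\pi d_j>0$ and $g\ge\zeta$.

\emph{Strategies.} Let $0<\epsilon<1/\max g$. The phases are pairs $(i,q)$ with $q\in[0,1]$. The phases $(S,0)$ and $(R,0)$ are identified, and play starts there. In phase $(i,q)$ at $z$, the players use $y^i(z)$ if $q\ge\frac12$. If $q<\frac12$, they use a profile with payoff $x^0(z)+2qd(z)$, which exists by convexity. If the period's record is as prescribed, the next phase is $(i,q(1-\epsilon g(z)))$. If the Sender's recorded strategy differs, it is $(S,1)$. If only the recorded outcome differs, it is $(R,1)$. A deviation that leaves the record unchanged does not affect payoffs.

\emph{Payoffs.} Let $D_t=\prod_{k<t}(1-\epsilon g(z_k))$ and $H(z)=\E_z\sum_t\delta^tD_td(z_t)$, where $\E_z$ refers to the chain started at $z$. For $s\in[0,1]$, let $T(s)$ be the first $t$ with $sD_t<\frac12$. This stopping time is bounded by a constant that depends only on $\epsilon\zeta$, and $2D_{T(s)}\ge1-\epsilon\max g$. Starting from phase $(i,q)$, the coefficient of $d(z_t)$ in the period-$t$ payoff is
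\[
\min\{1,2qD_t\}=\int_0^q2D_t\mathbf 1\{t\ge T(s)\}\,ds.
\]
By the strong Markov property, the continuation payoff in that phase is
\begin{equation}\label{eq:w}
w^{i,q}(z)=G_\delta x^0(z)+(1-\delta)\int_0^q\E_z\big[2D_{T(s)}\delta^{T(s)}H(z_{T(s)})\big]ds.
\end{equation}

The series for $H$ also converges at $\delta=1$. At $\delta=1$, the function $h=\epsilon H$ is bounded by $\max|d|/\zeta$ and satisfies $h-Ph=\epsilon(d-g\,Ph)$. Any limit point of $h$ as $\epsilon\to0$ is $P$-invariant, and so is constant by irreducibility. Applying $\pi$ gives $\pi(d-g\,Ph)=0$, so the constant is $\pi d/\pi g$. Its $i$-th coordinate is below $-1$ and its $j$-th coordinate is positive.

We can therefore take $\epsilon$ small, and then $\delta$ close to $1$, so that for both players, all $z$ and all $s$, the integrand in \eqref{eq:w} has $i$-th coordinate at most $-1/(\delta\epsilon)$ and positive $j$-th coordinate. We also require $1/(2\epsilon)$ to exceed the range of both utility functions. For $q<q'$ we obtain
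\begin{equation}\label{eq:slope}
w_i^{i,q}(z)-w_i^{i,q'}(z)\ge\frac{(1-\delta)(q'-q)}{\delta\epsilon},\qquad w_j^{i,q}(z)<w_j^{i,q'}(z).
\end{equation}
As the phase runs from $(S,1)$ through the initial phase to $(R,1)$, the Sender's payoff at $z$ rises and the Receiver's falls. No two continuation payoffs at $z$ are Pareto ranked.

\emph{Incentives.} By \eqref{eq:slope}, a deviation by $i$ in phase $(i,q)$ reduces the discounted continuation value by at least
\[
(1-\delta)\,\frac{1-q+q\epsilon g(z)}{\epsilon}.
\]
This is at least $(1-\delta)g(z)$, which covers the current gain when $q\ge\frac12$. When $q<\frac12$ it is at least $(1-\delta)/(2\epsilon)$, which covers any current gain. In a phase $(j,q)$, player $i$ has at least as much to lose as in the initial phase. The one-shot deviation principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
(a) The map $a^*$ is continuous by Berge's theorem. Subtract $u_i(a^*(\theta),\theta)$ from $u_i(a,\theta)$. This shifts all continuation payoffs at a given $z$ by the same vector, so it does not affect WRP. Now $r^*_\delta(z)=0$ and $u_R\le0$, and $u_R(a,\theta)=0$ implies $u_S(a,\theta)=0$. Let $\epsilon=c\Gamma/3$.

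On the compact set where $u_S\ge\epsilon$, the function $u_R$ is bounded away from zero. So there is a $\gamma>0$ with $u_S+\gamma u_R\le\epsilon$ everywhere. Every payoff of the dynamic game thus satisfies $w_S+\gamma w_R\le\epsilon$.

The pairs $(K,\nu)$ consisting of a menu and a prior $\nu\ge c\mu$ form a compact set, on which both $U_i(K;\nu)$ are continuous. Each such $\nu$ has full support. If $U_R(K;\nu)=0$, then $K$ contains the point masses on $A^*$, so $U_S(K;\nu)\ge c\Gamma=3\epsilon$. Hence $U_R$ is bounded away from zero on the set where $U_S\le2\epsilon$. So there is a $\kappa>0$ with $\kappa U_R-U_S\le-2\epsilon$ for all these pairs. By Lemma~\ref{lem:linear}, every WRP payoff satisfies $\kappa w_R-w_S\le-2\epsilon$. Adding the two inequalities gives $w_R\le-\epsilon/(\kappa+\gamma)$.

(b) All sets now refer to the averaged game. The sets $\cF$, $\cP$ and $\cQ$ are the $\pi$-weighted Minkowski sums of the corresponding sets for the priors $\mu_z$, so Lemma~\ref{lem:stage} holds. The proof of Lemma~\ref{lem:dich} applies with $X$ and $Y$ replaced by their products over $z$, and the proof of Lemma~\ref{lem:geom} then applies unchanged. None of these three proofs uses full support.

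For every $\psi$, $G_\delta\psi(z)\to\pi\psi$ as $\delta\to1$. Let $v$ be a limit of WRP payoffs from $z$ along a sequence $\delta\to1$. Given $z_t=z'$, the expected stage payoff is feasible under $\mu_{z'}$, so $v\in\cF$. Apply Lemma~\ref{lem:linear} with $\psi(z')=\max_K[\beta U_R(K;\mu_{z'})-\alpha U_S(K;\mu_{z'})]$. For all $\alpha,\beta\ge0$ this gives
\[
\beta v_R-\alpha v_S\le\pi\psi=\max_{p\in\cP}(\beta p_R-\alpha p_S).
\]
Since $\cP$ is closed and convex, $v\in\cP$. Thus $\limsup V_\delta(z)\le\hat V^\pi$. As before, $\hat V^\pi<r^*$ if and only if $s_0^\pi>s^*$.

If $s_0^\pi\le s^*$, or if the language is rich and the averaged game is not rigid, then Lemma~\ref{lem:geom} applies. In its cases (i) and (ii), a Nash equilibrium of the averaged game gives the Receiver $\hat V^\pi$. Since $\pi(z')>0$ for all $z'$, it prescribes a stage equilibrium at every $z'$, and repeating it is WRP. In case (iii), use Lemma~\ref{lem:construct}. In all cases $\liminf V_\delta(z)\ge\hat V^\pi$.
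\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Crawford, V. P., and J. Sobel. 1982. ``Strategic Information Transmission.'' \emph{Econometrica} 50: 1431--1451.

Dugundji, J. 1951. ``An Extension of Tietze's Theorem.'' \emph{Pacific Journal of Mathematics} 1: 353--367.

Evans, R., and E. Maskin. 1989. ``Efficient Renegotiation-Proof Equilibria in Repeated Games.'' \emph{Games and Economic Behavior} 1: 361--369.

Fan, K. 1953. ``Minimax Theorems.'' \emph{Proceedings of the National Academy of Sciences} 39: 42--47.

Farrell, J., and E. Maskin. 1989. ``Renegotiation in Repeated Games.'' \emph{Games and Economic Behavior} 1: 327--360.

Filipovich, D. 2007. ``Cheap Talk on the Circle.'' Society for Economic Dynamics, Meeting Paper 114.

G\"unther, M., C. Kuzmics, and A. Salomon. 2019. ``A Note on Renegotiation in Repeated Games.'' \emph{Games and Economic Behavior} 114.

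Holmstr\"om, B. 1984. ``On the Theory of Delegation.'' In \emph{Bayesian Models in Economic Theory}, edited by M. Boyer and R. Kihlstrom. North-Holland.

Jain, A. 2026. ``Dynamic Cheap Talk without Feedback.'' arXiv:2604.26443.

Kivinen, S., and C. Kuzmics. 2025. ``Renegotiation-Proof Cheap Talk.'' arXiv:2502.08296, version of July 2026.

Kov\'a\v{c}, E., and T. Mylovanov. 2009. ``Stochastic Mechanisms in Settings without Monetary Transfers: The Regular Case.'' \emph{Journal of Economic Theory} 144.

Le Treust, M., and T. Tomala. 2019. ``Persuasion with Limited Communication Capacity.'' \emph{Journal of Economic Theory} 184.

Margaria, C., and A. Smolin. 2018. ``Dynamic Communication with Biased Senders.'' \emph{Games and Economic Behavior} 110.

Renault, J., E. Solan, and N. Vieille. 2013. ``Dynamic Sender--Receiver Games.'' \emph{Journal of Economic Theory} 148.

Strulovici, B. 2022. ``Renegotiation-Proof Contracts with Persistent States.'' Working paper, Northwestern University.

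\endgroup
\end{document}
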